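# Two-edge connected spanning subgraphs and intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahjoub proved that the trivial and cut constraints describe the two-edge connected spanning subgraph polytope of every series-parallel graph. We give a short constructive proof. Given a solution $x$ of these constraints, we assign to each edge $e$ an interval of length $x(e)$, placing parallel edges end to end and giving edges in series a common centre. For every translate of the integers, the edges whose intervals meet it form a two-edge connected spanning subgraph, and $x$ is the average of these subgraphs. The only result quoted in the proof is that a simple series-parallel graph has a node of degree at most two.

*Keywords:* Two-edge connected graphs; Polyhedra; Series-parallel graphs; Rounding

## 1. Introduction and notation

All graphs are finite and undirected; parallel edges are allowed and loops are not. Let $G=(V,E)$ be a graph. For $\emptyset\ne S\subsetneq V$, the set $\delta(S)$ of edges joining $S$ to $V-S$ is a *cut*, with *shores* $S$ and $V-S$. The graph is *$k$-edge connected* if each of its cuts has at least $k$ edges. For $x\in\mathbb R^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x(e)$.

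Let $\operatorname{TECP}(G)$ be the convex hull of the incidence vectors of the sets $F\subseteq E$ for which $(V,F)$ is two-edge connected. These incidence vectors are exactly the integer solutions of the *trivial constraints* and *cut constraints*

$$x(e)\ge 0\quad\text{for all } e\in E, \tag{1.1}$$

$$x(e)\le 1\quad\text{for all } e\in E, \tag{1.2}$$

$$x(C)\ge 2\quad\text{for all cuts } C. \tag{1.3}$$

Cornuéjols, Fonlupt and Naddef [4] proved that (1.1) and (1.3) define an integral polyhedron when $G$ is series-parallel. The main theorem of Mahjoub [11] is that this remains true after adding (1.2), so that (1.1)–(1.3) describe $\operatorname{TECP}(G)$ for these graphs. The theorem has since been extended, always for series-parallel graphs, in several directions. Didi Biha and Mahjoub [5] treated $k$-edge connectivity, Baïou and Mahjoub [1] the Steiner version, and Kerivin and Mahjoub [9] even connectivity requirements at the nodes. Chen, Ding and Zang [3] showed that the system (1.1), (1.3) is box-totally dual integral once the cut constraints are divided by two. Barbato, Grappe, Lacroix and Lancini [2] obtained box-total dual integrality for the $k$-edge connected subgraph polyhedron.

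The shortest earlier proof of Mahjoub's theorem that we know is the original one. It considers a fractional extreme point in a minimum counterexample, together with a system of equations determining that point. Three reductions show that no coordinate is zero, that the graph is 3-edge connected, and that every variable occurs in two equations. A contradiction then comes from the symmetric difference of two tight cuts.

Our proof uses no extreme points, tight cuts or linear algebra. It is a single induction which writes any solution of (1.1)–(1.3) explicitly as a convex combination of subgraphs.

Several ingredients are old. Series and parallel reductions go back at least to Duffin [7], and the proof in [11] also contracts an edge of a two-edge cut and examines a parallel pair. Working without the upper bounds (1.2) is the setting of [4], and allowing arbitrary bounds is that of [3]. Rounding numbers by laying intervals end to end and intersecting them with a shifted grid is Madow's systematic sampling [10]; compare McNaughton's wrap-around rule [13]. Convex decompositions of multiflows in series-parallel digraphs are constructed in [12]. The step that we have not seen elsewhere is the use of concentric intervals for edges in series, which makes the rounding preserve all cut constraints.

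Section 2 contains the proof. Section 3, which is not needed for it, notes what the same argument gives for even connectivity. We close this section with some notation.

We write $\delta(v)$ for $\delta(\{v\})$. The graphs obtained from $G$ by deleting and by contracting an edge $g$ are $G-g$ and $G/g$. An *interval* is always a half-open interval $[a,b)$ of the real line with $a\le b$; it is empty if $a=b$. An interval $I$ of length $\ell$ satisfies

$$\lfloor \ell\rfloor\le |I\cap(t+\mathbb Z)|\le\lceil \ell\rceil\quad\text{for all } t\in\mathbb R,
\qquad\text{and}\qquad
\int_0^1|I\cap(t+\mathbb Z)|\,dt=\ell. \tag{1.4}$$

Indeed, an interval of integer length $n$ contains exactly $n$ points of $t+\mathbb Z$, and the integral equals $\sum_{j\in\mathbb Z}\operatorname{length}(I\cap[j,j+1))$.

## 2. The polytope $\operatorname{TECP}(G)$ for series-parallel graphs

A graph is *series-parallel* if none of its subgraphs is a subdivision of $K_4$. As in [11], let $P(G)$ be the set of solutions of (1.1)–(1.3), and let $P'(G)$ be the set of solutions of (1.1) and (1.3). We always have $\operatorname{TECP}(G)\subseteq P(G)$, and the inclusion is strict for $K_4$ [11].

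Dirac [6] proved that every simple graph of minimum degree at least three contains a subdivision of $K_4$. We use this classical fact in the following form.

**Remark 2.1.** A series-parallel graph has two parallel edges or a node of degree at most two.

**Theorem 2.1** (Mahjoub [11]). *Every series-parallel graph $G$ satisfies $\operatorname{TECP}(G)=P(G)$.*

**Proof.** We drop the upper bounds and prove the following.

**Claim.** *Let $G=(V,E)$ be series-parallel and let $x\in P'(G)$. There are intervals $I_e$ of length $x(e)$, for $e\in E$, such that for every real $t$ the vector $y_t$ given by*

$$y_t(e)=|I_e\cap(t+\mathbb Z)|$$

*satisfies all cut constraints.*

**Proof of the Claim.** We use induction on $|E|$. If $G$ has a single node, there is nothing to prove. Otherwise (1.3) shows that no node is isolated, so by Remark 2.1 one of two cases occurs.

*Case 1: $G$ has parallel edges $f$ and $g$.* Delete $g$ and give $f$ the value $x(f)+x(g)$. A cut of $G$ contains both edges or neither, so the new vector lies in $P'(G-g)$. Take the intervals given by induction, and split the interval of $f$ into two consecutive intervals $I_f$ and $I_g$ of lengths $x(f)$ and $x(g)$. For each $t$, every cut has the same value as before the split.

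*Case 2: $G$ is simple and has a node $v$ of degree one or two.* Choose $g\in\delta(v)$ with $x(g)$ largest. Contracting $g$ amounts to deleting $v$ (degree one) or suppressing $v$ (degree two), so $G/g$ is loopless and series-parallel. Its cuts are exactly the cuts of $G$ that avoid $g$. Induction, applied to the restriction of $x$, gives intervals $I_e$ for $e\neq g$ such that

$$y_t(C)\ge2\quad\text{for all $t$ and all cuts $C$ of $G$ that avoid } g. \tag{2.1}$$

It remains to choose $I_g$ and check the cuts containing $g$. If $\delta(v)=\{g\}$, then $x(g)\ge2$, and any interval of length $x(g)$ gives $y_t(g)\ge2$, as required.

Suppose that $\delta(v)=\{f,g\}$, and give $I_g$ the same centre as $I_f$:

$$I_f=[c-p,\,c+p),\qquad I_g=[c-q,\,c+q),\qquad\text{where } 2p=x(f),\ \ 2q=x(g).$$

We have $p\le q$ by the choice of $g$, and $p+q\ge1$ by the cut constraint for $\delta(v)$. The two intervals $[c-p,\,c+q)$ and $[c-q,\,c+p)$ have length $p+q$, so each contains a point of $t+\mathbb Z$. Their intersection is $I_f$ and their union is $I_g$. Hence, for every $t$,

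$$y_t(f)+y_t(g)\ge2\qquad\text{and}\qquad y_t(g)\ge y_t(f). \tag{2.2}$$

Let $C$ be a cut containing $g$. If $f\in C$, the first inequality of (2.2) gives $y_t(C)\ge2$. If $f\notin C$, then the shore of $v$ also contains the other end of $f$, and moving $v$ to the opposite shore produces the cut $C'=(C-\{g\})\cup\{f\}$. The second inequality of (2.2) and (2.1) give $y_t(C)\ge y_t(C')\ge2$. This proves the Claim.

Now let $x\in P(G)$ and apply the Claim. Every $I_e$ has length at most one, so by (1.4) each $y_t$ is a 0–1 vector. It is therefore the incidence vector of a two-edge connected spanning subgraph. By (1.4) again,

$$x=\int_0^1y_t\,dt .$$

Since $y_t$ is a step function of $t$, this expresses $x$ as a convex combination of finitely many such vectors. Thus $x\in\operatorname{TECP}(G)$. $\square$

## 3. Even connectivity

Let $k$ be a positive even integer. The Claim remains true when the right-hand side of the cut constraints is $k$ instead of 2. Case 1 is unchanged, and a node of degree one gives $y_t(g)\ge k$. At a node of degree two we have $p+q\ge k/2$. As $k/2$ is an integer, each of the two intervals of length $p+q$ contains at least $k/2$ points of $t+\mathbb Z$, so $y_t(f)+y_t(g)\ge k$. The rest of the proof is the same.

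This yields the following statement. Part (i) is known: it contains the integrality theorem of [4] and the even case of [5], and for general bounds see [2,3].

**Theorem 3.1.** *Let $G=(V,E)$ be series-parallel and let $k$ be a positive even integer.*

(i) *For all $l\in\mathbb Z_+^E$ and $u\in(\mathbb Z_+\cup\{\infty\})^E$, the polyhedron*

$$\{x\in\mathbb R^E : l\le x\le u,\ \ x(C)\ge k\text{ for all cuts } C\}$$

*is the convex hull of its integer points.*

(ii) *If $N$ is a positive integer and $G$ is $kN$-edge connected, then $E$ can be partitioned into the edge sets of $N$ spanning $k$-edge connected subgraphs.*

**Proof.** (i) Apply the Claim, with right-hand side $k$, to a point $x$ of the polyhedron. By (1.4), $\lfloor x(e)\rfloor\le y_t(e)\le\lceil x(e)\rceil$ for every edge $e$. So the vectors $y_t$ are integer points of the polyhedron, and $x$ is their average.

(ii) Apply the same statement to the vector with all coordinates $1/N$. Each $I_e$ contains exactly one point of $\frac1N\mathbb Z$, and $\frac1N\mathbb Z$ is the disjoint union of the sets $j/N+\mathbb Z$ for $j=0,\dots,N-1$. Hence the vectors $y_{j/N}$ are the incidence vectors of the classes of the required partition. $\square$

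The parity assumption cannot be dropped. For $k=1$, the vector with value $\frac12$ on each edge of a triangle satisfies all cut constraints and has total value $\frac32$, whereas every connected spanning subgraph has at least two edges.
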